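# Which Channels Break the Dimension Dependence in Sparse Distribution Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kairouz and Özgür showed that an $s$-sparse distribution on $d$ symbols can be estimated from noiseless $b$-bit messages at a rate that does not depend on $d$. Under pure local differential privacy this is impossible. We ask which local constraints behave in which way, and answer the question for all of them. For every family of channels closed under pre-processing, we determine the total variation sample complexity up to universal constants, with and without interaction. It is the known-support cost plus $s\log(d/s)$ divided by a one-message capacity. The rate is dimension-free exactly when the $\chi^2$ divergence between rows of the allowed channels is unbounded. Thus the phenomenon survives erasure channels, Z-channels and Rényi privacy of order below two. It fails for every noisy binary symmetric channel and for Rényi privacy of order two. We also show that interaction saves at most a factor of order $\min(s,\log(d/s))$ under any constraint, and that this factor is attained.

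## 1 Introduction

Each of $n$ clients holds one sample from a distribution $p$ supported on $s$ unknown symbols out of $d$, and sends one message to a server. In most sparse problems, an unknown support multiplies the squared error by $\log(d/s)$. Chen, Kairouz and Özgür [1] found an exception. With $b$-bit messages and large enough $n$, the server does as well, up to constants, as if it knew the support. They also observed that the factor does remain under local differential privacy (LDP), by a result of [2].

These are only two of many constraints. Bits can be erased or flipped in transit, and privacy can be measured in other ways. So we ask: *which property of a channel makes the dimension disappear, and how many samples does that take?*

**Our contributions.** We prove a coding theorem that covers all such constraints (Theorem 1). It says that the cost of finding the support is governed by one experiment, in which a known set $H$ carries most of the mass and the rest lies on a random set $A$. A capacity measures what one message can reveal about $A$. The non-interactive capacity averages over $H$, and the interactive capacity maximizes over it.

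The property we asked for is infinite $\chi^2$-diameter (Theorem 2). Informally, heavy symbols are easy to find. What matters is how visible a rare use of one channel input is against a background produced by another.

Table 1 evaluates the theorem for several constraints.

| Constraint | Sample complexity at accuracy $\beta$ | Dimension-free? |
|---|---|---|
| Noiseless $b$ bits, $2\le 2^b\le d$ | $\frac{s^2}{\beta^2\min(2^b,s)}+\frac{sL}{\beta\log(1+2^b/s)}$ | yes |
| Fixed channel with an output that is possible from one input and impossible from another | $\frac{s^2}{\beta^2}+\frac{s^2L}{\beta}$ | yes |
| Any other fixed channel | $\frac{s^2L}{\beta^2}$ | no |
| Rényi LDP, order $\alpha\in(1,2]$, budget $\varepsilon\le1$ | $\frac{s^\alpha}{\varepsilon}\left(\frac1{\beta^2}+\frac L{\beta^\alpha}\right)$ | iff $\alpha<2$ |
| $(\varepsilon,\delta)$-LDP, $\varepsilon\le1$ | $\frac{s^2}{\beta^2(\varepsilon^2+\delta s)}+\min\left(\frac{s^2L}{\beta^2\varepsilon^2},\frac s{\beta\delta}\right)$ | iff $\delta>0$ |

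*Table 1: Tight orders, valid with and without interaction. Here $L=\log(d/s)$. Constants depend on the channel in rows 2 and 3, and on $\alpha$ in row 4.*

**Notation and setup.** Throughout, $s\ge2$, $d\ge8s$, logarithms are natural, and $L=\log(d/s)$. The signs $\lesssim$ and $\asymp$ hide universal constants unless we say otherwise. We write $u_A$ for the uniform law on $A$ and $\mathbf e_x$ for the point mass at $x$.

A channel $W$ is a finite stochastic matrix with rows $W_x$, and $\pi W=\sum_x\pi_xW_x$. A *constraint* is a family $\mathcal W$ of channels closed under pre-processing. That is, if $W\in\mathcal W$, then every channel whose rows are mixtures of rows of $W$ is in $\mathcal W$. We assume that some member has two different rows. A fixed physical channel defines the constraint consisting of all its pre-processings.

Client $i$ holds $X_i\sim p$ and passes it through a member of $\mathcal W$ to produce $Y_i$. In a non-interactive scheme, this member is chosen using public randomness $U$. In a sequentially interactive scheme, the choice may also depend on $Y^{i-1}$. Let $\mathsf{SC}_{\rm non}(\beta)$ and $\mathsf{SC}_{\rm seq}(\beta)$ be the least $n$ for which a scheme of the given type achieves $\frac12\|\hat p-p\|_1\le\beta$ with probability at least $0.9$, for every $s$-sparse $p$ on $[d]$. We allow $\hat p\in\mathbb R^d$.

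**Related works.** Besides [1], the closest work is that of Acharya, Kairouz, Liu and Sun [2]. For non-interactive schemes, they settle pure LDP with $\varepsilon=O(1)$ and prove the lower bound in the first row of Table 1 when $2^b\le s$. Our hard instances extend theirs, which have one heavy symbol and a random light set. Xiong et al. [3] give upper bounds under joint privacy and communication limits that retain the factor $L$.

General constraints were studied for dense distributions in [4, 5], and Lemma 9 is a version of the learning lower bound proved there. Shvets [6] solves the dense problem under Rényi LDP of order at most two. Our estimation stage is a hashed form of the linear estimator analyzed there, and our Rényi example uses the same thinned randomized response. A logarithmic gain from interaction in sparse mean estimation appears in [7]. To our knowledge, the cost of an unknown support has not previously been characterized for general constraints.

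Several of our tools are classical. We use Le Cam's tests between convex sets [8] and a Gallager-type exponent [9]. The decoder resembles the satisfying-set decoders of group testing [10]. Revealing part of the support in a converse is standard in support recovery [11, 12]. The main new step in our converse is a one-message bound that holds for every posterior once a random half of the support is revealed.

**Organization.** Section 2 states the results. Sections 3 to 5 give the schemes, and Section 6 gives the lower bounds. Section 7 lists open problems. The lemmas and the consequences of Theorem 1 are proved in the appendices.

## 2 Main Results

The known-support cost is governed by
$$\mathsf T=\sup_V\ \frac1s\sum_{z=1}^s\chi^2(V_z\,\|\,\bar V),\qquad \bar V=u_{[s]}V,$$
where $V\in\mathcal W$ has inputs $[s]$. Since $V_z\le s\bar V$, we have $0<\mathsf T\le s-1$.

Next, let $W\in\mathcal W$ have inputs $[d]$, let $H\subset[d]$ be an $s$-set, and let $0<\beta\le1/2$. Draw a uniformly random $s$-set $A\subset H^c$, and then $Y\sim((1-\beta)u_H+\beta u_A)W$. Put $I_\beta(W,H)=I(A;Y)$. The two capacities are
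$$\mathsf C_{\rm non}(\beta)=\sup_W\ \mathbb E_H\,I_\beta(W,H),\qquad \mathsf C_{\rm seq}(\beta)=\sup_W\ \max_H\,I_\beta(W,H),$$
where the expectation is over a uniformly random $H$.

We also use an explicit functional:
$$\mathsf G(\beta)=\sup_{W,\nu}\Phi(W,\nu),\qquad \Phi(W,\nu)=\beta\sum_{x,y}\nu_x\,|W_x(y)-W_0(y)|\log(1+r_{xy}),$$
$$r_{xy}=\frac{\beta\,|W_x(y)-W_0(y)|}{s\,\big(W_0(y)+\beta\,\nu W(y)\big)}.$$
Here $W\in\mathcal W$ has inputs $\{0,\dots,d\}$, and $\nu$ is a nonnegative vector on $[d]$ with total mass $|\nu|\le1$. Terms with a zero prefactor are omitted.

**Theorem 1.** *For every constraint, every $0<\beta\le1/120$, and $\bullet\in\{{\rm non},{\rm seq}\}$,*
$$\mathsf{SC}_\bullet(\beta)\asymp\frac{s^2}{\beta^2\,\mathsf T}+\frac{s\log(d/s)}{\mathsf C_\bullet(\beta)}.$$
*The first term is the order of the sample complexity when the support is known. For $\bullet={\rm seq}$, the statement also holds with $\mathsf G$ in place of $\mathsf C_{\rm seq}$.*

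The constants do not depend on the constraint. No bound on alphabet sizes or likelihood ratios is assumed.

Call a constraint *dimension-free* if, for every $s$, the quantity $\limsup_{\beta\to0}\beta^2\,\mathsf{SC}_\bullet(\beta)$ is bounded in $d$. Define its $\chi^2$-diameter by
$$\Delta=\sup_{W\in\mathcal W}\ \max_{x,x'}\ \chi^2(W_x\,\|\,W_{x'})\in(0,\infty].$$

**Theorem 2.** *For fixed $\mathcal W,s,d$ and all sufficiently small $\beta$,*
$$\mathsf{SC}_{\rm seq}(\beta)\asymp\frac{s^2}{\beta^2}\Big(\frac1{\mathsf T}+\frac L\Delta\Big),\qquad \mathsf{SC}_{\rm non}(\beta)\lesssim\frac{s^2}{\beta^2}\Big(\frac1{\mathsf T}+\frac{sL}\Delta\Big).$$
*Hence, in either model, a constraint is dimension-free if and only if $\Delta=\infty$.*

Shannon capacity therefore does not decide the question. A channel that erases 99% of the bits is dimension-free, while one that flips one bit in a billion is not. For a fixed channel, $\Delta=\infty$ is the condition in row 2 of Table 1. It is also the condition under which Burnashev's feedback exponent is infinite [13]. For families of channels, zero entries are not needed, as row 4 shows.

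Interaction never changes whether the dimension disappears, but it can change when.

**Theorem 3.** *For every constraint and $\beta\le1/120$,*
$$\mathsf{SC}_{\rm non}(\beta)\lesssim\min(s,L)\,\mathsf{SC}_{\rm seq}(\beta).$$
*The two sides have the same order for the binary symmetric channel with crossover probability $1/(2s)$, provided also $\beta\le1/s$.*

**Corollary 4.** *The entries of Table 1 hold for all $\beta\le1/120$.*

For $2^b\le s$, the first term of row 1 dominates exactly when $\beta\lesssim1/L$. So, in total variation, the threshold sample size studied in [1] is
$$n^*\asymp s^2\log^2(d/s)/2^b$$
in both models. This improves the non-interactive bound $O(s^4L^2/2^b)$ of [1] and exceeds the value conjectured there by one factor $L$. In row 5, $\delta$ affects the order only when $n\delta\gtrsim s$, which is outside the range normally regarded as private.

## 3 A Two-stage Scheme

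As in [1, 2], one group of clients finds a short list of symbols, and a second group estimates the probabilities on it. We describe the second stage first.

**Encoding.** Choose $V\in\mathcal W$ with inputs $[s]$ and $T_V:=\frac1s\sum_z\chi^2(V_z\|\bar V)\ge\mathsf T/2$. Client $i$ has an independent, public, uniformly random function $h_i:[d]\to[s]$ and sends $Y_i\sim V_{h_i(X_i)}$. The clients do not need to know the list.

**Decoding.** Given a list $M$, set $\hat p_x=0$ outside $M$. For $x\in M$, set
$$\hat p_x=\frac1n\sum_{i=1}^n\frac1{T_V}\Big(\frac{V_{h_i(x)}(Y_i)}{\bar V(Y_i)}-1\Big).$$

**Lemma 5.** *For every fixed $M$ with $|M|\le2s$,*
$$\mathbb E\Big(\sum_{x\in M}|\hat p_x-p_x|\Big)^2\le\frac{12s^2}{n\mathsf T}.$$

Lists can also be pruned. Suppose $|M|\ge s$ and $M'\subset M$ indexes the $s$ largest entries of any vector $\hat p$ on $M$. Then
$$p(M\setminus M')\le\sum_{x\in M}|\hat p_x-p_x|.\tag{1}$$
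To see this, compare $M'$ with an $s$-subset of $M$ that contains $M\cap{\rm supp}(p)$.

## 4 Non-interactive Localization: Virtual Group Tests

In [1], group tests are built into the encoders. We use random encoders instead, and let the server carry out a group test on every $s$-set afterwards.

**Encoding.** Fix $W\in\mathcal W$ with inputs $[d]$. Client $i$ has an independent public random permutation $\sigma_i$ of $[d]$ and sends $Y_i\sim W_{\sigma_i(X_i)}$.

**Lemma 6.** *Let $H,A$ be disjoint $s$-sets, $R=(H\cup A)^c$, $0<\eta\le1/2$ and $0<\delta<1$. Let the $\sigma_i$ be uniform either among all permutations or among those mapping $H$ onto a prescribed set. Put $J=\mathbb E\,I_\eta(W,\sigma_1(H))$. If*
$$n\ge400L\,(7s+\log(1/\delta))/J,\tag{2}$$
*then there is a randomized test $\varphi_{H,A}$ with the following properties.*

1. *If $p(A)=0$, it is positive with probability at most $\delta(ed/s)^{-2s}$.*
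2. *If $p(A)\ge\max(\eta,p(R))$, it is negative with probability at most $\delta\,27^{-s}$.*

**Decoding.** Use unrestricted permutations, and choose $W$ with $J\ge\mathsf C_{\rm non}(\eta)/2$. The server runs all the tests on the same messages. It calls $A$ *positive* if $\varphi_{H,A}$ is positive for some $H$. It outputs any $s$-set $\hat S$ that meets every positive set, or an arbitrary $s$-set if there is none.

**Lemma 7.** *Under (2), $p(\hat S^c)<\eta$ with probability at least $1-2\delta$.*

Take $\eta=\beta$ and $\delta=1/40$. Then apply Lemma 5 to $M=\hat S$ with $\lceil240s^2/(\beta^2\mathsf T)\rceil$ further clients. By Markov's inequality, $\|\hat p-p\|_1\le2\beta$ with probability at least $0.9$. This proves the non-interactive upper bound in Theorem 1.

## 5 Interactive Localization: Silencing the Heavy Symbols

With interaction, the symbols found so far can be routed to the inputs that interfere least with the search.

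**Encoding.** A round starts with an $s$-set $H$ and a level $\eta$. Choose $W$ and $H^*$ with $I_\eta(W,H^*)\ge\mathsf C_{\rm seq}(\eta)/2$. Fresh clients encode as in Section 4, using permutations that map $H$ onto $H^*$.

**Decoding.** The server runs $\varphi_{H,A}$ for this $H$ only. It selects $\hat S$ as before and sets $M=H\cup\hat S$.

**Lemma 8.** *If $p(H^c)\le2\eta$ and (2) holds, then $p(M^c)<\eta$ with probability at least $1-2\delta$.*

Put $\eta_t=\frac12(3/4)^t$, and let $t^*$ be the first $t$ with $\eta_t\le\beta$. Put $\delta_t=(3/4)^{t^*-t}/120$. Start from any $H_0$. Round $t=0,\dots,t^*$ has three steps.

1. Obtain $M_t$ from Lemma 8 with parameters $(H_t,\eta_t,\delta_t)$.
2. Estimate $p$ on $M_t$ with $\lceil48s^2/(\mathsf T\eta_t^2\delta_t)\rceil$ fresh clients. The $\ell_1$ error on $M_t$ is at most $\eta_t/2$, except with probability $\delta_t$.
3. Let $H_{t+1}\subset M_t$ index the $s$ largest estimates.

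By (1), a successful round gives $p(H_{t+1}^c)\le\frac32\eta_t=2\eta_{t+1}$, as the next round requires. All rounds succeed with probability at least $1-3\sum_t\delta_t\ge0.9$. The last estimate then has $\ell_1$ error at most $\frac32\beta$.

To count clients, we use the following scaling bounds from Appendix A. For $c\ge1$ and $c\beta\le1/2$,
$$\tfrac c4\,\mathsf C_\bullet(\beta)\le\mathsf C_\bullet(c\beta)\le8c^2\,\mathsf C_\bullet(\beta),\qquad \mathsf G(c\beta)\le c^2\,\mathsf G(\beta).\tag{3}$$
Apart from rounding, round $t^*-j$ thus uses at most a constant times
$$\Big(\frac34\Big)^j\Big(\frac{(s+j)L}{\mathsf C_{\rm seq}(\beta)}+\frac{s^2}{\beta^2\mathsf T}\Big)$$
clients. Rounding adds $O(\log(1/\beta))$ clients in all, which is absorbed because $\mathsf T\le s$. Summing over $j$ proves the interactive upper bound.

## 6 Lower Bounds

Throughout this section, $k=\lfloor s/2\rfloor$, $\eta=60\beta\le1/2$, and $\omega=k\eta/s\in[\eta/3,1/4]$.

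**Lemma 9.** *Even when the support is known, an interactive scheme with accuracy $\beta$ needs $n\gtrsim s^2/(\beta^2\mathsf T)$.*

For the second term, draw $\theta_1,\dots,\theta_k$ independently and uniformly from $[d]$, and set
$$p=(1-\omega)q+\frac\eta s\sum_{j=1}^k\mathbf e_{\theta_j}.\tag{4}$$
The background $q$ will be independent of $\theta$ and supported on at most $k$ symbols.

Consider a scheme with accuracy $\beta$, and let $\hat S$ index the $s$ largest entries of its output. When the scheme succeeds, (1) gives $p(\hat S^c)\le2\beta$. In that case $\theta_j\notin\hat S$ for at most $s/30\le k/10$ indices $j$. By Fano's inequality,
$$\sum_jI(\theta_j;U,Y^n)\ge\sum_j\big(\mathbb P\{\theta_j\in\hat S\}L-\log2\big)\ge0.4\,kL.\tag{5}$$

**Non-interactive schemes.** Take $q=\frac1k\sum_{j\le k}\mathbf e_{\xi_j}$, with the $\xi_j$ independent and uniform on $[d]$.

**Lemma 10.** *For every $W\in\mathcal W$ and $Y\sim pW$, we have $I(\theta;Y\mid\xi)\lesssim\mathsf C_{\rm non}(\eta)$.*

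The left side of (5) is at most $I(\theta;Y^n\mid\xi,U)$. The messages are independent given $(\theta,\xi,U)$, so this is $\lesssim n\,\mathsf C_{\rm non}(\eta)$. By (3), $n\gtrsim sL/\mathsf C_{\rm non}(\beta)$.

**Interactive schemes.** Take $q=\mathbf e_1$. Earlier messages can make the $\theta_j$ strongly dependent, and we handle this by revealing a random half of them. Let $\zeta_1,\dots,\zeta_k$ be uniform signs, independent of each other and of everything else. Put $\mathcal R=(\zeta,(\theta_j)_{j:\zeta_j=1})$.

**Lemma 11.** *Let $\theta$ have an arbitrary law on $[d]^k$, and let $p$ be given by (4) with $q=\mathbf e_1$. For every $W\in\mathcal W$ and $Y\sim pW$,*
$$I(\theta;Y\mid\mathcal R)\le900\,\mathsf G(\eta).$$

Given $(U,Y^{i-1})$, the $i$th channel is fixed, and $\zeta$ is still uniform and independent of $\theta$. Independence of the $\theta_j$ under the prior, the chain rule and Lemma 11 give
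$$\frac12\sum_jI(\theta_j;U,Y^n)\le I(\theta;U,Y^n\mid\mathcal R)\le900\,n\,\mathsf G(\eta).$$
By (3) and (5), $n\gtrsim sL/\mathsf G(\beta)$. It remains to compare $\mathsf G$ with the capacity.

**Lemma 12.** *For $\beta\le1/2$,*
$$\mathsf C_{\rm seq}(\beta)\gtrsim\mathsf G(\beta),\qquad \mathsf C_{\rm non}(\beta)\gtrsim\mathsf G(\beta)/s,\qquad \mathsf C_{\rm non}(\beta)\gtrsim\beta^2\mathsf T/s.$$

By the first inequality, the lower bound is at least a constant times the upper bound of Section 5. This proves both interactive forms of Theorem 1 and completes its proof.

## 7 Concluding Remarks and Open Problems

The dimension-free rate of [1] belongs to all constraints with infinite $\chi^2$-diameter, and to no others. Theorem 1 locates the accuracy at which it sets in.

Our schemes know $s$, use public randomness, and search over exponentially many sets. We do not know whether the capacities can be attained efficiently for every constraint. The interactive scheme uses $O(\log(1/\beta))$ rounds, and the number needed is open. Finally, our results concern total variation at constant confidence. The corresponding formula for mean squared error under a general constraint remains to be found.

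## Appendix A: Estimates for Mutual Information

Let $\phi(t)=|t|\log(1+|t|)$, and define
$$g(t,v)=v\,\phi(t/v),\qquad \ell(a,v)=a\log(a/v)-a+v,$$
with the usual conventions at zero. For vectors indexed by outputs, $g$ and $\ell$ are summed over the coordinates. Thus $D(P\|Q)=\ell(P,Q)$ and
$$\Phi(W,\nu)=s\sum_x\nu_x\,g\big(\tfrac\beta s(W_x-W_0),\,W_0+\beta\nu W\big).$$

The function $g$ is jointly convex, homogeneous of degree one, increasing in $|t|$, and decreasing in $v$. For scalars and $c\ge1$,
$$\frac{t^2}{v+|t|}\le g(t,v)\le\frac{t^2}v,\qquad g(t,v)\le c\,g(t,cv),\qquad g(ct,v)\le c^2g(t,v).\tag{6}$$
With convexity, this gives
$$g(t+t',v)\le2g(t,v)+2g(t',v).\tag{7}$$
We also have
$$\tfrac12\,g(a-v,v)\le\ell(a,v)\le2\,g(a-v,v).\tag{8}$$
To check (8), take $v=1$ and $a=1+t$. For $t\ge0$, compare $\phi''(t)=(1+t)^{-1}+(1+t)^{-2}$ with $\partial_t^2\ell=(1+t)^{-1}$. For $-1\le t\le0$, both functions lie in $[t^2/2,t^2]$.

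Since $\phi''$ is even and decreasing in $|t|$, we have $|\phi'(a+t)-\phi'(a)|\le2\phi'(|t|)$. Hence $\phi(a+t)\le\phi(a)+t\phi'(a)+2\phi(t)$. For independent centered $Z_j$, induction gives an inequality of von Bahr–Esseen type:
$$\mathbb E\,g\Big(\sum_jZ_j,v\Big)\le2\sum_j\mathbb E\,g(Z_j,v).\tag{9}$$

**Proof of (3).** Put $D_A=(u_A-u_{H^c})W$ and $Q_\beta=((1-\beta)u_H+\beta u_{H^c})W$. By (8), $I_\beta(W,H)$ is within a factor $2$ of $\mathbb E\,g(\beta D_A,Q_\beta)$. Now use $Q_\beta/2\le Q_{c\beta}\le cQ_\beta$, homogeneity and (6). The bound on $\mathsf G$ follows directly from (6). ∎

The next lemma supplies all our lower bounds on capacities.

**Lemma 13.** *Let $W\in\mathcal W$, let $\pi$ be a law on its inputs, and let $B$ be a mixture of its rows. For $\beta\le1/2$, put*
$$F(\pi,B)=s\sum_x\pi_x\,g\big(\tfrac\beta s(W_x-\pi W),\ B+\beta\pi W+\tfrac\beta dW_x\big).$$
*Then $\mathsf C_{\rm seq}(\beta)\gtrsim F(\pi,B)$ and $\mathsf C_{\rm non}(\beta)\gtrsim\mathbb E\,F(\pi,B_\pi)$, where $B_\pi$ is the average of $s$ rows drawn independently from $\pi$.*

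*Proof.* Fix $H$. Build a random channel $\tilde W$ on $[d]$ whose rows outside $H$ are drawn independently from $\pi$. For the first claim, set every row in $H$ to $B$. For the second, draw these rows from $\pi$ too, so that $\mathbb E\,I_\beta(\tilde W,H)\le\mathsf C_{\rm non}(\beta)$ by exchangeability. Then condition on them and call their average $B$. In both cases it suffices to prove $\mathbb E\,I_\beta(\tilde W,H)\gtrsim F(\pi,B)$.

Let $P_A$ be the output law given $A$, and let $\bar P$ be its average over uniform $A$. By symmetry, $\mathbb E_{\tilde W}D(P_A\|\bar P)$ does not depend on $A$. So $\mathbb E\,I_\beta(\tilde W,H)$ is at least the expected mutual information under any other law of $A$.

Choose $s$ disjoint blocks in $H^c$, each of size $m=\lfloor d/s\rfloor-1$. Let $A$ consist of one independent uniform element $a_j$ from each block. Then $I(A;Y)\ge\sum_jI(a_j;Y)$. If $M_j$ is the average row in block $j$, then (8) gives
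$$I(a_j;Y)\ge\tfrac12\,\mathbb E_{a_j}\,g\Big(\tfrac\beta s(\tilde W_{a_j}-M_j),\ (1-\beta)B+\tfrac\beta s\sum_iM_i\Big).$$
Condition on row $a_j$ having been drawn as $W_x$, and apply Jensen's inequality over the other rows. The first argument has mean $(1-\frac1m)\frac\beta s(W_x-\pi W)$. The second has mean at most $B+\beta\pi W+\frac\beta{sm}W_x$. Since $m\ge2$ and $sm\ge d/2$, the claim follows from (6). ∎

## Appendix B: Missing Proofs

### Proof of Lemma 5

Consider one summand in $\hat p_x$. Given $X_i\ne x$, the message has law $\bar V$ and is independent of $h_i(x)$. The summand then has mean $0$ and second moment $1/T_V$. Given $X_i=x$, it has mean $1$, and its second moment is at most $s/T_V$ because $V_z\le s\bar V$. So $\hat p_x$ is unbiased, with variance at most $(1+sp_x)/(nT_V)$. Sum over $M$ and apply Cauchy–Schwarz. ∎

### Proof of Lemma 6

The test uses only the independent observations $(\sigma_i(H),\sigma_i(A),Y_i)$. Write $H',A',R'$ for the images of $H,A,R$ under one permutation, and put $a=p(A)$ and $r=p(R)$. Given $H'$, the set $A'$ is a uniform $s$-subset of $H'^c$. Given both sets, the message has law
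$$P_{A'}=\big((1-a-r)u_{H'}+au_{A'}+ru_{R'}\big)W.$$
The law of an observation is therefore an affine function of $(a,r)$. The null $\{a=0\}$ and the alternative $\{a\ge\max(\eta,r)\}$ define compact convex sets of laws.

Put $\lambda=1/L\le1/2$ and $\rho(\mu,\mu_0)=\sum\mu^{1-\lambda}\mu_0^\lambda$. We claim that, for every alternative law $\mu$ and null law $\mu_0$,
$$\rho(\mu,\mu_0)\le1-\lambda J/400.\tag{10}$$

*Step 1: removing $A'$ from the null.* The function $\rho(\mu,\cdot)$ is concave and is maximized at $\mu$. Moving $\mu_0$ toward $\mu$ can therefore only increase it. Along this segment, $a/s-r/(d-2s)$ passes from a nonpositive value to a positive one. At its zero, the message has a law $Q$ that depends on $H'$ but not on $A'$. It suffices to bound $\mathbb E_{A'}\rho(P_{A'},Q)$ for fixed $H'$, with $(a,r)$ in the alternative.

*Step 2: the information under the alternative.* Put $\bar P=\mathbb E_{A'}P_{A'}$. In the notation of the proof of (3), with $H'$ in place of $H$,
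$$P_{A'}-\bar P=\Big(a-\frac{rs}{d-2s}\Big)D_{A'},\qquad \bar P\le\frac{2a}\eta Q_\eta,\qquad P_{A'}\le\frac ds\bar P.$$
The coefficient of $D_{A'}$ is at least $a/2$. By (6), (8) and $a\ge\eta$,
$$I:=\mathbb E\,D(P_{A'}\|\bar P)\ge\frac a{4\eta}\,\mathbb E\,g(\eta D_{A'},4Q_\eta)\ge\frac1{32}I_\eta(W,H').$$

*Step 3: from information to $\rho$.* Let $\psi(t)=(1-\lambda)t+\lambda-t^{1-\lambda}$. Then $\psi(1)=\psi'(1)=0$, and $\psi''(t)\ge\lambda/(2et)$ on $(0,d/s]$. So $\psi(t)\ge\frac\lambda{2e}\ell(t,1)$ on $[0,d/s]$. The function $m(y)=\mathbb E(P_{A'}(y)/\bar P(y))^{1-\lambda}$ thus satisfies $m\le1$ and $\sum\bar Pm\le1-\lambda I/(2e)$. By Hölder's inequality,
$$\mathbb E_{A'}\rho(P_{A'},Q)=\sum\bar P^{1-\lambda}mQ^\lambda\le\Big(\sum\bar Pm\Big)^{1-\lambda}\le1-\frac{\lambda I}{4e}.$$
Averaging over $H'$ proves (10), since $128e<400$.

*Step 4: the test.* Let $\mathbf P$ and $\mathbf Q$ be mixtures of $n$-fold products of alternative and null laws, respectively. Their one-step conditional laws remain in the two convex sets. Summing out the observations one at a time, (2) and (10) give $\rho(\mathbf P,\mathbf Q)\le\delta e^{-7s}$.

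Put $\Lambda=(ed/s)^{2s}$, so that $\Lambda^\lambda\le e^{3s}$. The finite-dimensional minimax theorem gives
$$\min_\varphi\max_{\mathbf P,\mathbf Q}\big[\mathbf P(1-\varphi)+\Lambda\mathbf Q\varphi\big]=\max_{\mathbf P,\mathbf Q}\sum\min(\mathbf P,\Lambda\mathbf Q)\le\Lambda^\lambda\delta e^{-7s}\le\delta\,27^{-s}.$$
A minimizer has both required properties. ∎

### Proofs of Lemmas 7 and 8

Fix sets with ${\rm supp}(p)\subset S\subset Z$, $|S|=s$ and $|Z|=3s$. There are at most $(ed/s)^{2s}$ tests. Except with probability $\delta$, every positive set therefore meets $S$. A valid $\hat S$ then exists.

For Lemma 7, there are at most $27^s$ disjoint pairs $(H,A)$ inside $Z$. Except with a further probability $\delta$, all those that satisfy condition 2 of Lemma 6 test positive. Suppose $p(\hat S^c)\ge\eta$. Extend $S\setminus\hat S$ to an $s$-set $A\subset Z\setminus\hat S$, and extend $S\cap\hat S$ to an $s$-set $H\subset Z\setminus A$. Then $p(A)\ge\eta$ and $p(R)=0$. So $A$ is positive and misses $\hat S$, a contradiction.

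For Lemma 8, take the second union bound over $A\subset Z$, with $H$ fixed. Suppose $p(M^c)\ge\eta$. Since $|M|\le2s$, we can extend $S\setminus M$ to an $s$-set $A\subset Z\setminus M$. Then $p(A)\ge\eta$ and $p(R)\le2\eta-p(A)\le\eta$. Again $A$ is positive and misses $\hat S$. ∎

### Proof of Lemma 9

For $z\in\{\pm1\}^k$, let $p_z=u_{[s]}+\frac\eta s\sum_jz_j(\mathbf e_{2j-1}-\mathbf e_{2j})$. Let $z^j$ be $z$ with its $j$th sign flipped. For any $V\in\mathcal W$ with inputs $[s]$, we have $p_zV\ge\bar V/2$. Hence
$$\sum_jD(p_zV\|p_{z^j}V)\le\frac{8\eta^2}{s^2}\sum_{j,y}\frac{(V_{2j-1}(y)-V_{2j}(y))^2}{\bar V(y)}\le\frac{16\eta^2\mathsf T}s.$$
By the chain rule, the corresponding sum for transcripts is at most $16n\eta^2\mathsf T/s$.

Estimate $z_j$ by the sign of $\hat p_{2j-1}-\hat p_{2j}$. Each mistake costs at least $2\eta/s$ in $\ell_1$, so a successful estimate makes at most $k/20$ mistakes. The average error probability is thus at most $0.15$. Averaged over $z$ and $j$, the total variation distance between the transcripts under $z$ and $z^j$ is therefore at least $0.7$. Pinsker's inequality gives $16n\eta^2\mathsf T/s\ge0.98k$. ∎

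### Proof of Lemma 10

Put $\bar W=u_{[d]}W$, $B=\frac1k\sum_jW_{\xi_j}$ and $v=2(B+\eta\bar W)$. Given $\xi$, the output law is $(1-\omega)B+\omega\bar W\ge v/6$. Let $x$ be uniform on $[d]$ and independent of $\xi$. By (6), (8) and (9),
$$I(\theta;Y\mid\xi)\lesssim s\,\mathbb E\,g\big(\tfrac\eta s(W_x-\bar W),v\big).\tag{11}$$

Apply Lemma 13 at level $\eta$ with $\pi=\frac16u_{[d]}+\frac56\mathbf e_z$, and average over a uniform $z$. Among the $s$ draws defining $B_\pi$, let $N$ be the number taken from the uniform component. Markov's inequality gives $\mathbb P\{N<k\}\ge1/2$. On this event, realize $z$ as $\xi_1$ and those $N$ draws as $\xi_2,\dots,\xi_{N+1}$.

Given $N$ and the multiset of the $\xi_j$, both $W_z$ and $B_\pi$ have mean $B$. So $\pi W$ has mean $B'=\frac16\bar W+\frac56B$. Since $W_x\le d\bar W$, the second argument of $g$ in $F$ has mean at most $v$. Keep only the uniform component of $\pi$ in the outer sum of $F$. Jensen's inequality then gives
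$$\mathsf C_{\rm non}(\eta)\gtrsim s\,\mathbb E\,g\big(\tfrac\eta s(W_x-B'),v\big).$$
For fixed $B$, (7) and Jensen's inequality give
$$\mathbb E_x\,g\big(\tfrac\eta s(W_x-\bar W),v\big)\le4\,\mathbb E_x\,g\big(\tfrac\eta s(W_x-B'),v\big).$$
Combine these bounds with (11). ∎

### Proof of Lemma 11

Add a row $W_0=W_1$ to $W$. Call $j$ *hidden* if $\zeta_j=-1$. Fix an output $y$ and write
$$w=W_0(y),\qquad x_j=\tfrac\eta s\big(W_{\theta_j}(y)-w\big),\qquad P=w+\sum_jx_j,\qquad \hat P=\mathbb E[P\mid\mathcal R].$$
Then $I(\theta;Y\mid\mathcal R)=\sum_y\mathbb E\,\ell(P,\hat P)$. Let $\mathcal E=\{P>16\hat P\}$. Since $\ell(a,v)\le(a-v)^2/v$,
$$\ell(P,\hat P)\le25\big(\sqrt P-\sqrt{\hat P}\big)^2+\mathbf 1_{\mathcal E}\,P\log(P/\hat P).\tag{12}$$

*Step 1: a bound for each fixed $\theta$.* The negative parts of the $x_j$ sum to at most $\omega w\le w/4$. Hence $v:=w+\frac\eta s\sum_jW_{\theta_j}(y)$ satisfies $|x_j|\le v\le\frac43P$. Put $\Sigma=\sum_jx_j^2/P$, with $\Sigma=0$ if $P=0$. By (6), $\Sigma\le3\sum_jg(x_j,v)$. Taking $\nu=\frac1s\sum_j\mathbf e_{\theta_j}$ in the definition of $\mathsf G$ gives
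$$\sum_y\Sigma\le3\,\mathsf G(\eta)\quad\text{for every }\theta.\tag{13}$$

*Step 2: the first term of (12).* The variable $Q=w+\sum_j(1+\zeta_j)x_j$ is nonnegative and is determined by $\mathcal R$. Using $\mathbb E[\sqrt P\mid\mathcal R]\le\sqrt{\hat P}$, we obtain
$$\mathbb E\big(\sqrt P-\sqrt{\hat P}\big)^2\le2\,\mathbb E\,{\rm Var}(\sqrt P\mid\mathcal R)\le2\,\mathbb E\big(\sqrt P-\sqrt Q\big)^2\le2\,\mathbb E\frac{(\sum_j\zeta_jx_j)^2}P=2\,\mathbb E\Sigma.$$

*Step 3: on $\mathcal E$, large terms usually carry half of $P$.* Let $S_{\rm r}$ and $S_{\rm h}$ be the sums of the positive $x_j$ over revealed and hidden indices. Then
$$\tfrac34w+S_{\rm r}+S_{\rm h}\le P\le w+S_{\rm r}+S_{\rm h}.$$
In particular, $\hat P\ge\frac34(w+S_{\rm r})$. On $\mathcal E$, it follows that $w+S_{\rm r}\le P/12$ and $S_{\rm h}\ge11P/12$.

On $\mathcal E$, let $\tau\in(0,1]$ be the largest number such that the hidden $x_j\ge\tau P$ sum to at least $P/2$. If $\tau<t$, then
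$$-\sum_{j:\,0<x_j<tP}\zeta_jx_j\ge\Big(\frac{11}{12}-\frac12-\frac1{12}\Big)P=\frac P3.$$
Given $\theta$, the left side is a Rademacher sum. Its variance is at most $tP^2$ and also at most $P\Sigma$. Its fourth moment is therefore at most $3tP^3\Sigma$, and so
$$\mathbb P\{\mathcal E,\ \tau<t\mid\theta\}\le243\,t\,\Sigma/P.$$
Integrating against $dt/t$ on $(0,1)$ gives $\mathbb E[\mathbf 1_{\mathcal E}P\log(1/\tau)]\le243\,\mathbb E\Sigma$.

*Step 4: the second term of (12).* On $\mathcal E$, the definition of $\tau$ gives
$$P\log\frac P{\hat P}\le P\log\frac1\tau+P\log\Big(1+\frac{\tau P}{\hat P}\Big)\le P\log\frac1\tau+2\sum_{j\text{ hidden}}g(x_j,\hat P).$$
Given $\mathcal R$, set $\nu=\frac1s\sum_{j\text{ hidden}}{\rm Law}(\theta_j\mid\mathcal R)$. This vector does not depend on $y$, and
$$w+\eta\,\nu W(y)\le\mathbb E[v\mid\mathcal R]\le\tfrac43\hat P.$$
By (6),
$$\sum_y\mathbb E\Big[\sum_{j\text{ hidden}}g(x_j,\hat P)\,\Big|\,\mathcal R\Big]\le\tfrac43\,\mathsf G(\eta).$$
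Summing (12) over $y$ and using (13) gives the bound $\big(3(50+243)+\frac83\big)\mathsf G(\eta)\le900\,\mathsf G(\eta)$. ∎

### Proof of Lemma 12

We first show that very large ratios $r_{xy}$ can be discarded. We always have $r_{xy}\le\max(1,1/(s\nu_x))$. Jensen's inequality gives
$$\sum_x\nu_x\max_y\log(1+r_{xy})\le\log(2+d/s),\tag{14}$$
so $\mathsf G$ is finite.

Call $(x,y)$ *high* if $r_{xy}>4d/s$, and *low* otherwise. Split $\Phi=\Phi_{\rm high}+\Phi_{\rm low}$ accordingly. A high pair has $\nu_x<1/(4d)$. The vector $\nu'_x=4\nu_x\mathbf 1\{\nu_x<1/(4d)\}$ is admissible, and passing to it divides each ratio by at most $4$. Since $\log(1+r/4)\ge\frac12\log(1+r)$ for $r\ge8$,
$$\mathsf G\ge\Phi(W,\nu')\ge2\,\Phi_{\rm high}(W,\nu).$$
It follows that $\sup\Phi_{\rm low}\ge\mathsf G/2$.

For $\kappa\le1/2$, take $\pi=\kappa\nu+(1-\kappa|\nu|)\mathbf e_0$. At a fixed output, write
$$v=W_0+\beta\nu W,\qquad v_x=W_0+\beta\pi W+\tfrac\beta dW_x,\qquad t_x=\tfrac\beta s(W_x-\pi W).$$
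For a low pair, $\frac\beta d|W_x-W_0|\le4v$, so both $v_x$ and $v_0$ are at most $6v$. By (6) and (7),
$$g(t_x-t_0,v)\le12\,g(t_x,v_x)+12\,g(t_0,v_0).$$
Since $\nu_x=\pi_x/\kappa$ and $|\nu|\le\pi_0/\kappa$, summing gives $\Phi_{\rm low}\le12F(\pi,W_0)/\kappa$.

Lemma 13 with $\kappa=1/2$ now proves the first inequality. With $\kappa=1/(2s)$, we have $B_\pi=W_0$ with probability at least $1/2$, which proves the second.

For the third, take $V\in\mathcal W$ with inputs $[s]$ and let $\pi$ be uniform. By Jensen's inequality, $\mathbb EF(\pi,B_\pi)\ge F(\pi,\bar V)$. In $F(\pi,\bar V)$, the two arguments of $g$ are bounded in absolute value by $\bar V$ and $2\bar V$. So (6) gives $F(\pi,\bar V)\ge\beta^2T_V/(3s)$. ∎

### Proof of Theorem 2

By (6), $\mathsf G(\beta)\le\beta^2\Delta/s$. For any two rows $W_0,W_1$ of an allowed channel, the choice $\nu=\mathbf e_1$ gives
$$\mathsf G(\beta)\ge\frac{\beta^2}s\sum_y\frac{(W_1(y)-W_0(y))^2}{W_0(y)+2\beta}.\tag{15}$$
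Hence $s\,\mathsf G(\beta)/\beta^2\to\Delta$ as $\beta\to0$, including when $\Delta=\infty$. Apply Theorem 1 and the bound $\mathsf C_{\rm non}\gtrsim\mathsf G/s$. The last assertion follows because $\mathsf{SC}_{\rm seq}\le\mathsf{SC}_{\rm non}$ and neither $\mathsf T$ nor $\Delta$ depends on $d$. ∎

### Proof of Theorem 3

The general bound follows from Theorem 1 and the last two inequalities of Lemma 12.

We record two bounds on $\mathsf T$. Assigning two rows $K_0,K_1$ of an allowed channel to the two halves of $[s]$ gives $\mathsf T\ge\frac29\|K_0-K_1\|_1^2$. If all allowed channels have at most $N$ outputs, then $\mathsf T\le N-1$, because
$$T_V=\sum_y\frac{\sum_zV_z(y)^2}{\sum_zV_z(y)}-1.\tag{16}$$

For the stated binary symmetric channel, we thus have $\mathsf T\asymp1$. For $\beta\le1/s$, (15) gives $\mathsf G\gtrsim\beta^2$. Hence $\mathsf{SC}_{\rm seq}\lesssim(s^2+sL)/\beta^2$.

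Now let $W$ be allowed and put $\bar W=u_{[d]}W$. Bounding KL divergence by $\chi^2$, and using the variance of sampling without replacement, we get
$$I_\beta(W,H)\le\frac{4\beta^2}s\sum_y\frac{\bar W(y)}{u_HW(y)}.$$
For uniform $H$, Chebyshev's inequality gives $\mathbb P\{u_HW(y)<\bar W(y)/2\}\le4/(s\bar W(y))$. Also $u_HW(y)\ge1/(2s)$ always. Each of the two ratios therefore has mean at most $10$. Thus $\mathsf C_{\rm non}\lesssim\beta^2/s$ and $\mathsf{SC}_{\rm non}\gtrsim s^2L/\beta^2$. The ratio of the two sample complexities is $\gtrsim sL/(s+L)\asymp\min(s,L)$. ∎

### Proof of Corollary 4

For each row it suffices to evaluate $\mathsf T$, bound $\mathsf G$ from above, and prove a matching lower bound on $\mathsf C_{\rm non}$.

We use one consequence of Lemma 13. Suppose there are distinct outputs $y_1,\dots,y_m$ and inputs $x_1,\dots,x_m$ such that
$$\pi(x_i)=\mu\in\Big[\frac1d,\frac1{2s}\Big],\qquad W_{x_i}(y_i)=\gamma,\qquad W_x(y_i)\le\beta\mu\gamma\ \text{ for }x\ne x_i.$$
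With probability at least $1/2$, none of the draws defining $B_\pi$ is $x_i$. In that case, the $(x_i,y_i)$ term of $F$ has first argument at least $\beta\gamma/(2s)$ and second argument at most $4\beta\mu\gamma$. Hence
$$\mathsf C_{\rm non}(\beta)\gtrsim\beta\gamma\,m\mu\,\log\Big(1+\frac1{s\mu}\Big).\tag{17}$$

**Noiseless bits.** Put $N=2^b$. By (16), a deterministic channel attains $\mathsf T=\min(N,s)-1$. In $\Phi$, pairs with $W_x(y)<W_0(y)$ contribute at most $\beta^2/s$. By Jensen's inequality, the other pairs contribute at most
$$\beta\sum_y\nu W(y)\log\Big(1+\frac1{s\,\nu W(y)}\Big)\le\beta\log(1+N/s).$$
So $\mathsf G\lesssim\beta\log(1+N/s)$. For the matching bound, apply (17) to the identity channel with $m=N-1$ and $\mu=1/\max(2s,N)$.

**Fixed channels.** Here constants depend on the channel, and $\mathsf T\asymp1$. In row 2, the preceding bound gives $\mathsf G\lesssim\beta/s$. Applying (17) to the two inputs in question, with $m=1$ and $\mu=1/(2s)$, matches it. In row 3, all rows have the same support, so $\Delta<\infty$ and $\mathsf G\lesssim\beta^2/s$. Lemma 12 gives the matching bound.

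**Rényi LDP.** The constraint is $\sum_yW_x(y)^\alpha W_{x'}(y)^{1-\alpha}\le e^{(\alpha-1)\varepsilon}$ for all $x,x'$. It is closed under pre-processing by joint convexity. Constants here depend on $\alpha$.

Let $f(t)=\min(t^2,|t|^\alpha)$. For $t\ge-1$, we have $f(t)\lesssim(1+t)^\alpha-1-\alpha t$. So any two mixtures $P,Q$ of rows satisfy $\sum Qf(P/Q-1)\lesssim\varepsilon$. Moreover, $t^2\le s^{2-\alpha}f(t)$ for $|t|\le s$, and $\phi(ct)\lesssim c^\alpha f(t)$ for $0\le c\le1$. It follows that
$$\mathsf T\lesssim\varepsilon s^{2-\alpha},\qquad \mathsf G\lesssim\varepsilon s(\beta/s)^\alpha.$$

For the reverse bounds, let $m\le2s$, $\kappa\le1/(2s)$ and $\gamma=\frac12(\alpha-1)\varepsilon\kappa^{\alpha-1}$. On input $x\in[m]$, output $x$ with probability $\gamma$, each other element of $[m]$ with probability $\kappa\gamma$, and an erasure otherwise. The sum in the constraint is at most $1+\gamma\kappa^{1-\alpha}$, so this channel is allowed.

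- With $m=s$ and $\kappa=1/(2s)$, we get $\mathsf T\ge s\gamma/24\asymp\varepsilon s^{2-\alpha}$.
- With $m=2s$, $\mu=1/(2s)$ and $\kappa=\beta\mu$, (17) gives $\mathsf C_{\rm non}\gtrsim\beta\gamma\asymp\varepsilon s(\beta/s)^\alpha$.

**Approximate LDP.** The constraint is $W_x(E)\le e^\varepsilon W_{x'}(E)+\delta$ for all $x,x'$ and all events $E$. For mixtures $P,Q$ of rows, clip $P-Q$ to $[-2\varepsilon Q,2\varepsilon Q]$. This gives $P-Q=f_1+f_2$ with
$$|f_1|\le2\varepsilon Q,\qquad |f_2|\le|P-Q|,\qquad \|f_2\|_1\le2\delta.$$
Since $|V_z-\bar V|\le s\bar V$, we get $\mathsf T\lesssim\varepsilon^2+\delta s$. By (6), (7) and (14), we get $\mathsf G\lesssim\beta^2\varepsilon^2/s+\beta\delta L$.

Binary randomized response gives $\mathsf T\gtrsim\varepsilon^2$, and so $\mathsf C_{\rm non}\gtrsim\beta^2\varepsilon^2/s$ by Lemma 12. The channel that reveals its input with probability $\delta$ and otherwise erases it gives $\mathsf T\ge\delta(s-1)$. Applying (17) to that channel, with $m=d$ and $\mu=1/d$, gives $\mathsf C_{\rm non}\gtrsim\beta\delta L$. ∎
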